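# MIXED-NORM SUPPORT RECOVERY WITH MORE GAUSSIAN SOURCES THAN MEASUREMENTS: SHARP THRESHOLDS FOR RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $y[l]=Ax[l]$, $1\le l\le L$, where $A\in\mathbb R^{M\times N}$ and the vectors $x[l]$ have independent Gaussian entries on a common support of size $D$. Pal and Vaidyanathan studied a correlation-aware LASSO for this model and reported that mixed $\ell_{2,1}$ methods break down when $D>M$. We prove that ordinary $\ell_{2,1}$-regularized least squares, without thresholding, returns the exact support for $D$ up to $(1/4-\epsilon)M^2/\log N$, given enough snapshots. Our results are asymptotic. They assume a fixed support, $N>M^2$ random unit-norm columns, source powers of bounded dynamic range, $M\ll D=O(M^2/\log N)$, $L\gg M$ and $(D/M)^2\log N=O(L)$. Recovery needs a large regularization weight: it fails at any fixed fraction below one half of the weight that makes the solution vanish. When a positive fraction of the sources are near the weakest power, we find the exact boundary between success and failure, and it coincides with that of the correlation-aware LASSO. For equal powers and $M^{3/2}\le D=o(M^2/\log N)$, both programs attain the snapshot threshold $4(D/M)^2(\sqrt{\log N}+\sqrt{\log D})^2$, and no estimator can improve its constant.

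***Index Terms*—** Support Recovery, Multiple Measurement Vectors, Group LASSO, Khatri-Rao Product, Phase Transition.

## 1. INTRODUCTION

In the multiple measurement vector (MMV) problem with uncorrelated sources, the data covariance can identify supports of size of order $M^2$. Pal and Vaidyanathan [1, 2] exploit this by applying a nonnegative LASSO to the sample covariance. The theorem in [1] guarantees exact recovery of every support with $D<\frac12(1+\mu^{-2})$, where $\mu$ is the coherence of $A$. Under their assumption $N>M^2$, the Welch bound limits this to $D<M/2+1$. Their evidence for $D>M$ is an experiment in which the LASSO succeeds while $\ell_1$-SVD [3] and M-FOCUSS with $p=1$ [4] fail. They take this as a sign that such supports are beyond the reach of the older methods.

Both older methods minimize the $\ell_{2,1}$ norm, and the existing theory fits this view. The average-case and high-dimensional guarantees [5, 6] need linearly independent active columns, so $D\le M$. In the worst case, additional snapshots do not help [7]. The $\ell_{2,1}$ program is known to depend on the data only through the sample covariance [8, 9], but we know of no exact support recovery theorem for it with $D>M$.

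Guarantees beyond $M$ have been proved for other estimators. Fengler et al. [10] reach order $M^2/\log^2(eN/M^2)$ with nonnegative least squares and with a combinatorial likelihood search. Zarucha et al. [11] reach order $M^2$ using designed matrices, thresholding and many more snapshots. Khanna and Murthy [12] analyze a nonconvex Bayesian estimator. With a fresh random matrix for each snapshot, Ramesh et al. [13] show that the sample complexity has order $(D/M)^2\log N$.

In this paper we show that, for random matrices, the $\ell_{2,1}$ program itself recovers nearly $M^2/(4\log N)$ sources once it is regularized strongly enough. The reason is that the correlation-aware LASSO is the linearization of its optimality conditions. One analysis therefore gives the phase diagram of both programs (Theorem 1). In particular, it determines how far the guarantee of [1] extends for a typical support. A lower bound for all estimators (Theorem 2) shows that their snapshot requirement is optimal for equal powers and $M^{3/2}\le D=o(M^2/\log N)$. Unlike the theorem of [1], our guarantees concern a support chosen independently of $A$, not all supports at once.

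The proof uses the primal-dual witness method [14], the covariance form of the $\ell_{2,1}$ program [8, 9], and the leave-one-out technique, as in [15]. It also uses a Gram matrix estimate from work on ellipsoid fitting [16].

*Notations:* For symmetric matrices, $\langle J,K\rangle=\operatorname{tr}(JK)$ and $J^\circ=J-(\operatorname{tr}J/M)I$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the spectral or Euclidean norm. The columns of $A$ are $a_i$. We write $\phi_i=a_ia_i^T$ and $\psi_i=\phi_i^\circ$. Logarithms are natural.

## 2. REVIEW OF THE TWO PROGRAMS

Collect the snapshots in
$$Y=\sum_{i\in S}a_ix_i^T\in\mathbb R^{M\times L},\qquad |S|=D,\qquad \hat R=YY^T/L. \tag{1}$$
We let $M\to\infty$ under the following assumptions.

**A1** The $x_i\sim\mathcal N(0,\sigma_i^2I_L)$ are independent. The relative powers $p_i=D\sigma_i^2/\sum_{j\in S}\sigma_j^2$ are bounded, and $\min_i p_i\to p_*>0$. For each $\eta>0$, the fraction of sources with $p_i\le p_*+\eta$ stays bounded away from zero.

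**A2** $N>M^2$. The columns $a_i$ are independent, uniform on the unit sphere, and independent of the sources and of $S$.

**A3** $D/M\to\infty$, $L/M\to\infty$, and the following limits are finite (possibly zero):
$$\frac{D\log N}{M^2}\to\alpha,\qquad \frac{D^2\log N}{M^2L}\to\nu,\qquad \frac{\log D}{\log N}\to\theta .$$

The last sentence of A1 is used only to prove failure when the regularization is too strong.

The correlation-aware LASSO of [1] is
$$\min_{r\ge0}\ \tfrac12\Big\|\hat R-\sum_{j=1}^Nr_j\phi_j\Big\|_F^2+h\sum_{j=1}^N r_j. \tag{2}$$
The $\ell_{2,1}$ program, or group LASSO, is
$$\min_{Z\in\mathbb R^{N\times L}}\ \tfrac12\|Y-AZ\|_F^2+\lambda\sqrt L\sum_{j=1}^N\|z_j\|, \tag{3}$$
where $z_j$ is row $j$ of $Z$. For $\lambda=0$, we read (3) as minimizing $\sum_j\|z_j\|$ subject to $AZ=Y$. This is the objective of M-FOCUSS with $p=1$. It is also equivalent to $\ell_1$-SVD with all $M$ singular vectors retained.

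A program *succeeds* if its minimizer is unique and has (row) support $S$. It *fails* if no minimizer has support $S$.

**Scale of the Regularization:** Let $P=\sum_{i\in S}\sigma_i^2/M$ be the average power per measurement. Fix $\tau\ge0$ and set
$$\lambda=\tau\sqrt P,\qquad u=2\tau-1,\qquad h=uP, \tag{4}$$
with $\tau\ge1/2$ in the case of (2). The smallest weight at which the solution of (3) vanishes is $\lambda_{\max}=\max_j(a_j^T\hat Ra_j)^{1/2}$. By Lemma 2 below it equals $(1+o(1))\sqrt P$, so $\tau$ is asymptotically $\lambda/\lambda_{\max}$. The effective noise level will be
$$\rho=2\sqrt{\alpha u^2+\nu}. \tag{5}$$

## 3. ANALYSIS OF THE TWO PROGRAMS

Rescale the data so that $\sigma_i^2=p_i$. Put $\beta=M/D$, so that $P=1/\beta$, and put $R=\beta\hat R$. Sums over $i$ run over $S$ unless stated otherwise. For $g\in\mathbb R^S$, define
$$\Delta=(\tau-1)I+\beta\sum_ig_i\phi_i,\qquad
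K=\begin{cases}R-I-2\Delta&\text{for (2)},\\ (I+\Delta)^{-1}R(I+\Delta)^{-1}-I&\text{for (3)}.\end{cases} \tag{6}$$
The first expression for $K$ is the linearization of the second at $R=I$, $\Delta=0$. We begin by reducing recovery to two sign conditions.

**Lemma 1.** *Suppose that $R\succ0$, that $(\phi_i)_{i\in S}$ are linearly independent, and that $g$ satisfies $I+\Delta\succ0$ and*
$$\langle K,\phi_i\rangle=0\qquad(i\in S). \tag{7}$$
*The program succeeds if $\min_ig_i>0$ and $\max_{j\notin S}\langle K,\phi_j\rangle<0$. It fails if $\min_ig_i\le0$ or $\max_{j\notin S}\langle K,\phi_j\rangle>0$.*

*Proof.* For (2), take $r=2g$ on $S$ and zero elsewhere. The derivative of the objective in $r_j$ is $-\langle K,\phi_j\rangle/\beta$. The objective is strictly convex on $\mathbb R^S$, and all minimizers have the same residual. Both claims follow from the KKT conditions.

For (3), $Z$ is optimal exactly when there are $\Lambda\in\mathbb R^{M\times L}$ and $\gamma\ge0$ such that
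$$Y-AZ=\lambda\Lambda,\qquad z_j=\gamma_ja_j^T\Lambda,\qquad \|a_j^T\Lambda\|^2\le L,$$
with equality in the last relation whenever $\gamma_j>0$. A dual solution $\Lambda$ that certifies one minimizer certifies all of them.

Suppose $\gamma=\sqrt\beta\,g$ on $S$ and $\gamma=0$ elsewhere. The first two relations give $\sqrt\beta\,Y=(I+\Delta)\Lambda$. Since $Y$ has rank $M$, so do $I+\Delta$ and $\Lambda$, and $\Lambda\Lambda^T/L=I+K$. Thus a minimizer with support $S$ corresponds to a positive solution of (7) with $\langle K,\phi_j\rangle\le0$ off $S$.

Equations (7) state that $g$ is a stationary point of $\operatorname{tr}(R(I+\Delta)^{-1})+\beta\sum_ig_i$. This function is strictly convex on $\{g:I+\Delta\succ0\}$, so it has at most one stationary point. This proves the failure claim.

Under the strict inequalities, every minimizer vanishes off $S$. Two minimizers then satisfy $\sum_i(\gamma_i-\gamma_i')\phi_i\Lambda=0$, which forces $\gamma=\gamma'$. ∎

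### 3.1. Concentration Inequalities

From here on, $O(\cdot)$ and $o(\cdot)$ are understood in probability and uniformly over $i\in S$. Define
$$C=\beta\sum_ip_i\phi_i,\qquad \Xi=R-C,\qquad H=\beta\sum_i\psi_i,\qquad K_*=uH+\Xi,$$
and put $\omega_0^2=M^2/D$ and $\omega^2=M^2/D+M^2/L$. Assumption A3 gives $\beta\to0$, $\omega_0^2=\beta M=\beta^2D\to\infty$, and
$$\log N=O(\beta M),\qquad \log N=O(\beta^2L),\qquad \omega\sqrt{\log N}=O(\beta M). \tag{8}$$
Write $a_j=\xi_j/\|\xi_j\|$ with $\xi_j$ standard Gaussian. Since $\log N=o(M)$, we have $\|\xi_j\|^2=(1+o(1))M$ for all $j\le N$ simultaneously.

**Lemma 2.** *Under (A1–A3):*

*(a) The Gram matrix of $(\psi_i)_{i\in S}$ is $I+o(1)$ in spectral norm. The Gram matrix $G$ of $(\phi_i)_{i\in S}$ satisfies $G\succeq(1-o(1))I$.*

*(b) For bounded deterministic $c_i$, $\|\beta\sum_ic_i\psi_i\|=o(1)$. Hence $\|C-I\|=o(1)$ and $\beta\|A_S\|^2=1+o(1)$.*

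*(c) If a possibly random $\delta\in\mathbb R^S$ has $\|\delta\|=o(\sqrt D)$, then $\|\beta\sum_i\delta_i\phi_i\|=o(1)(1+\|\delta\|_\infty)$.*

*(d) $\|\Xi\|=o(1)$ and $\|\Xi\|_F^2=(1+o(1))M^2/L$. For symmetric $J$ depending only on $A$, $\mathbb E[\langle\Xi,J\rangle^2\mid A]\le2\|C\|^2\|J\|_F^2/L$.*

*Proof.* (a) We use the kernel Gram matrix bound of [16]: for $D$ independent uniform unit vectors in $\mathbb R^M$, with $D\to\infty$ and $D=o(M^2)$, the matrix $G_{ij}=(a_i^Ta_j)^2$ satisfies $\|G-\mathbb EG\|\to0$ in probability. Here $\mathbb EG=(1-1/M)I+\mathbf 1\mathbf 1^T/M$, and the Gram matrix of the $\psi_i$ is $G-\mathbf 1\mathbf 1^T/M$.

(b) At a unit vector $v$, the quadratic form is $D^{-1}\sum_ic_i(M(a_i^Tv)^2-1)$. Its summands are independent, centered and uniformly subexponential. Bernstein's inequality on a $1/4$-net of size $9^M$ gives the bound $O(\sqrt\beta)$.

(c) An $M\times k$ standard Gaussian matrix has norm above $\sqrt M+\sqrt k+s$ with probability at most $e^{-s^2/2}$. A union bound gives, simultaneously for all nonempty $T\subset S$,
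$$\beta\|A_T\|^2=O\Big(\beta+\frac{|T|}D\log\frac{eD}{|T|}\Big).$$
Put $t=(\|\delta\|/\sqrt D)^{1/2}=o(1)$. The entries with $|\delta_i|\le t$ contribute $O(t)$. There are at most $t^2D$ other entries, and they contribute $o(\|\delta\|_\infty)$.

(d) Given $A$, the matrix $\Xi$ has the law of $C^{1/2}(\Omega-I)C^{1/2}$, where $\Omega$ is the sample covariance of $L$ standard Gaussian vectors. We have $\|\Omega-I\|=O(\sqrt{M/L})$. The variable $\|\Omega-I\|_F^2$ has mean $M(M+1)/L$, and its variance is $O(M^2/L^2)$ by the Gaussian Poincaré inequality. Finally, $\mathbb E[\langle\Xi,J\rangle^2\mid A]=2\operatorname{tr}((CJ)^2)/L$. ∎

In particular, $\|H\|_F^2=(1+o(1))\omega_0^2$, $\langle\Xi,H\rangle=O(\omega_0/\sqrt L)$ and $\operatorname{tr}\Xi=o(1)$. Therefore
$$\frac{4\|K_*^\circ\|_F^2\log N}{(\beta M)^2}=\rho^2+o(1). \tag{9}$$

We need two facts about $\xi^TJ\xi$, for standard Gaussian $\xi$ and deterministic traceless symmetric $J$. The first is the standard inequality [17]
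$$\mathbb P\big(|\xi^TJ\xi|>2\|J\|_F\sqrt x+2\|J\|x\big)\le2e^{-x}. \tag{10}$$
The second gives the exact exponent.

**Lemma 3.** *Suppose $\|J\|\to0$ and $4\|J\|_F^2\log N/(\beta M)^2\to b^2$. Then, for fixed $y>0$ and either sign,*
$$\mathbb P(\pm\xi^TJ\xi>y\beta M)=N^{-y^2/b^2+o(1)}.$$
*If $b=0$, the probability is eventually below every fixed negative power of $N$.*

*Proof.* Fix $t\in\mathbb R$ and let $s=t\log N/(\beta M)$, which is bounded by (8). If $\mu_k$ are the eigenvalues of $J$, then
$$\log\mathbb Ee^{s\xi^TJ\xi}=\sum_k\big(-\tfrac12\log(1-2s\mu_k)-s\mu_k\big)=(1+o(1))s^2\|J\|_F^2=\big(\tfrac14t^2b^2+o(1)\big)\log N.$$
For $b>0$, the Gärtner–Ellis theorem [18] gives large deviations with speed $\log N$ and rate $\sup_t(ty-t^2b^2/4)=y^2/b^2$. For $b=0$, use the Chernoff bound with arbitrarily large $|t|$. ∎

Call a random matrix *$i$-free* if it is a function of $(a_j,x_j)_{j\in S\setminus\{i\}}$.

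**Lemma 4.** *Let $J$ be a symmetric function of $(a_i,x_i)_{i\in S}$, in the sense that its values are symmetric matrices, with $\|J\|=o(1)$ and $\|J-K_*\|_F=o(\omega)$. Then*
$$\max_{j\notin S}\langle J,\psi_j\rangle=\beta(\rho+o(1)). \tag{11}$$
*Suppose also that the symmetric matrices $J_i$ are $i$-free and $\|J_i-J\|_F=o(1)$. Then*
$$\min_{i\in S}\big(p_i+\langle J_i,\psi_i\rangle/\beta\big)=p_*-\rho\sqrt\theta+o(1). \tag{12}$$

*Proof.* Note that $\langle J,\psi_j\rangle=\xi_j^TJ^\circ\xi_j/\|\xi_j\|^2$. By (8) and (9), with probability tending to one, $J^\circ$ and all the $J_i^\circ$ lie in a deterministic class of matrices that satisfies the hypotheses of Lemma 3 uniformly, with $b=\rho$. Lemma 3 holds uniformly on that class, because it holds along every sequence in it.

Given $J$, the $N-D=N^{1-o(1)}$ variables in (11) are independent. Lemma 3 gives (11).

Since $J_i$ is independent of $\xi_i$ and $D=N^{\theta+o(1)}$, a union bound gives
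$$\max_i|\langle J_i,\psi_i\rangle|\le\beta(\rho\sqrt\theta+o(1)).$$
This proves "$\ge$" in (12), and proves equality if $\rho\sqrt\theta=0$.

Otherwise fix $\eta>0$. By A1, we can choose a deterministic set $T$ of $\lfloor D/\log D\rfloor$ sources with $p_i\le p_*+\eta$. Form $K_T=uH_T+\Xi_T$ in the same way as $K_*$, with the same $\beta$, but omitting the sources in $T$. As in Lemma 2, $\|K_T\|=o(1)$ and $\|H-H_T\|_F^2=O(\beta^2|T|)$.

Write a snapshot as $y'+y''$, where $y''$ comes from $T$. Omitting $y''$ changes its outer product by at most $2\|y'\|\|y''\|+\|y''\|^2$ in Frobenius norm. This quantity has second moment $O(D|T|)$, so
$$\mathbb E\|\Xi-\Xi_T\|_F^2=O(\beta^2D|T|/L)=o(\omega^2).$$
Hence $J_i-K_T$ has Frobenius norm $o(\omega)$ and spectral norm $o(1)$, and it is $i$-free for $i\in T$. Lemma 3 with $b=0$ gives $\max_{i\in T}|\langle J_i-K_T,\psi_i\rangle|=o(\beta)$.

Given $K_T$, the $N^{\theta+o(1)}$ variables $\langle K_T,\psi_i\rangle$, $i\in T$, are independent. By Lemma 3 their minimum is $-\beta(\rho\sqrt\theta+o(1))$. Since $\eta$ was arbitrary, (12) follows. ∎

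### 3.2. Effect of Removing One Source

Let $V$ be the span of $(\phi_i)_{i\in S}$, let $\Pi$ be the orthogonal projection onto $V$, and let $(\phi_i^*)$ be the dual basis of $V$. Lemma 2(a) gives
$$\|\Pi J\|_F^2\le(1+o(1))\sum_i\langle J,\phi_i\rangle^2,\qquad \|\phi_i^*-\phi_i\|_F^2=(G^{-1})_{ii}-1=o(1). \tag{13}$$
Put $Y_i=Y-a_ix_i^T$ and $R_i=\beta Y_iY_i^T/L$.

**Lemma 5.** *Let $B_i$ be symmetric and $i$-free, with $\|B_i\|=O(1)$. Then $W_i=B_i(R-R_i)B_i$ has rank at most two, and*
$$\|W_i\|_F=o(1),\qquad \|\Pi W_i\|_F=O(\beta),\qquad \langle W_i,\phi_i\rangle=\beta p_i(a_i^TB_ia_i)^2+o(\beta).$$

*Proof.* With $v_i=\beta Y_ix_i/L$,
$$R-R_i=\beta\frac{\|x_i\|^2}L\phi_i+(a_iv_i^T+v_ia_i^T).$$
We have $\|x_i\|^2/L=p_i+o(1)$. So the first term contributes $O(\beta)$ to both norms and gives the stated main term.

Also $\|R_i\|^{1/2}\le\|R\|^{1/2}+\sqrt{\beta/L}\,\|x_i\|=O(1)$. Given $A$ and $Y_i$, the vector $v_i$ is $\mathcal N(0,\beta p_iR_i/L)$. Gaussian tail bounds, a union bound over $i,j\in S$, and (8) give
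$$\|v_i\|^2=O(\beta M/L)=o(1),\qquad \max_{j\in S}(a_j^TB_iv_i)^2=O(\beta\log M/L)=O(\beta^3).$$
The second term therefore contributes $o(1)$ to $\|W_i\|_F$. Its contribution to $\langle W_i,\phi_j\rangle$ is $2(a_j^TB_ia_i)(a_j^TB_iv_i)$, which is $o(\beta)$ for $j=i$. The squares of these contributions, summed over $j\in S$, total $O(\beta^3\|A_S\|^2)=O(\beta^2)$. Now apply (13). ∎

The next lemma solves the nonlinear equations (7) with control of every coordinate.

**Lemma 6.** *For either program, with probability tending to one, (7) has a solution $g$ with $\|\Delta\|=o(1)$ and*
$$\|K\|=o(1),\qquad \|K-K_*\|_F=o(\omega_0),\qquad \operatorname{tr}K/M=-\beta u+o(\beta).$$
*There are also $i$-free matrices $K_i$ with $\|K_i-K\|_F=o(1)$ and*
$$2g_i=p_i-u+\langle K_i,\psi_i\rangle/\beta+o(1). \tag{14}$$

*Proof.* **Step 1: A truncated equation.** Let $\epsilon_0$ be a small absolute constant. Let $\bar\Delta$ be $\Delta$ with its eigenvalues clipped to $[-\epsilon_0,\epsilon_0]$. Clipping is the projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. For (3), put
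$$B=(I+\bar\Delta)^{-1},\qquad \mathcal E_R(\Delta)=BRB-R+2\bar\Delta.$$
For (2), put $B=I$ and $\mathcal E_R=0$. In both cases define
$$\mathcal K_R(\Delta)=R-I-2\Delta+\mathcal E_R(\Delta).$$
This equals the matrix $K$ of (6) when $\|\Delta\|\le\epsilon_0$. Moreover, $\mathcal E_R(0)=0$ and $\mathcal K_R(\Delta)-\mathcal K_{R'}(\Delta)=B(R-R')B$.

For (3), the derivative of $\mathcal E_R$ with respect to $\bar\Delta$ in direction $F$ is $2F-BFQ-QFB$, where $Q=BRB$. Hence, for an absolute constant $c$,
$$\|\mathcal E_R(\Delta)-\mathcal E_R(\Delta')\|_F\le c\,\epsilon\,\|\Delta-\Delta'\|_F\quad\text{if }\|R-I\|,\|\bar\Delta\|,\|\bar\Delta'\|\le\epsilon\le\epsilon_0. \tag{15}$$
Choose $\epsilon_0$ with $c\epsilon_0\le1$. When $\|R-I\|\le\epsilon_0$, the map
$$F\mapsto\tfrac12\Pi\big(R-uI+\mathcal E_R((\tau-1)I+F)\big)$$
is a contraction of $V$. Its fixed point gives a unique $\Delta\in(\tau-1)I+V$ such that $K:=\mathcal K_R(\Delta)$ is orthogonal to $V$. Let $g$ be the coefficients of $\Delta$ in (6).

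Define $\Delta_i$, $B_i$ and $K_i$ in the same way from $R_i$ and the span of $(\phi_j)_{j\in S\setminus\{i\}}$, taking $\Delta_i=0$ if $\|R_i-I\|>\epsilon_0$. These matrices are $i$-free. Lemmas 2 and 5 give $\|R-I\|=o(1)$ and $\|R_i-I\|=o(1)$, so all the fixed points exist with probability tending to one.

**Step 2: Frobenius bounds.** Let $g_i^*=(p_i-u)/2$. The mean of these numbers is $1-\tau$, so the corresponding matrix is $\Delta_*=\beta\sum_ig_i^*\psi_i$. It satisfies $R-I-2\Delta_*=K_*$. By Lemma 2, $\|\Delta_*\|=o(1)$ and $\|\Delta_*\|_F=O(\omega_0)$. Thus (15) gives $\|\mathcal E_R(\Delta_*)\|_F=o(\omega_0)$.

Parts (a) and (d) of Lemma 2 give
$$\sum_i\langle H-\beta I,\phi_i\rangle^2=o(\beta^2D),\qquad \sum_i\langle\Xi,\phi_i\rangle^2=O(D/L)=o(\beta^2D).$$
By (13), $\|\Pi K_*\|_F\le|u|\beta\sqrt M+o(\omega_0)=o(\omega_0)$. Now project the identity
$$K=K_*-2(\Delta-\Delta_*)+\mathcal E_R(\Delta)$$
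onto $V$. Since $\Pi K=0$ and $\Delta-\Delta_*\in V$, we get $2\|\Delta-\Delta_*\|_F\le o(\omega_0)+\|\Delta-\Delta_*\|_F$. Together with Lemma 2(a), this yields
$$\|\Delta-\Delta_*\|_F=o(\omega_0),\qquad \|K-K_*\|_F=o(\omega_0),\qquad \|g-g^*\|=o(\sqrt D). \tag{16}$$
Because $I+H=\beta\sum_i\phi_i$ lies in $V$,
$$\operatorname{tr}K=-\langle K,H\rangle=-u\omega_0^2+o(\omega_0^2)=-\beta M(u+o(1)). \tag{17}$$

**Step 3: Comparison with the reduced problems.** Put $F_i=\Delta-\Delta_i\in V$ and $\kappa_i=\langle K_i,\phi_i\rangle$. With $W_i$ as in Lemma 5,
$$K-K_i=W_i-2F_i+E_i,\qquad E_i=\mathcal E_R(\Delta)-\mathcal E_R(\Delta_i),\qquad \|E_i\|_F\le\|F_i\|_F. \tag{18}$$
The matrix $K_i$ is orthogonal to $\phi_j$ for $j\in S\setminus\{i\}$, so $\Pi K_i=\kappa_i\phi_i^*$. Projecting (18) gives
$$2F_i=\kappa_i\phi_i^*+\Pi W_i+\Pi E_i. \tag{19}$$
It follows that
$$\|F_i\|_F=O(|\kappa_i|+\beta),\qquad \|K-K_i\|_F=O(|\kappa_i|)+o(1). \tag{20}$$
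Take traces in (18), using $|\operatorname{tr}F|\le\sqrt M\|F\|_F$ and $\operatorname{tr}W_i=o(1)$. With (17), this gives
$$\kappa_i=\operatorname{tr}K_i/M+\langle K_i,\psi_i\rangle=-\beta u+\langle K_i,\psi_i\rangle+o(\beta+|\kappa_i|). \tag{21}$$

**Step 4: The truncation is inactive.** Apply (10) conditionally on $K_i$, with $x=3\log M$, and take a union bound over $i$. By (8), (20) and $\|K\|_F=O(\omega)$,
$$|\langle K_i,\psi_i\rangle|=O\Big(\frac{\|K_i\|_F\sqrt{\log M}+\|K_i\|\log M}M\Big)=O(\beta)(1+\|K\|)+o(|\kappa_i|).$$
The definition of $\mathcal K_R$ gives $\|K\|\le2\|\Delta\|+O(1)$. So (21) yields $|\kappa_i|=O(\beta)(1+\|\Delta\|)$.

The coefficient of $\phi_i$ in $F_i$ is $\beta g_i=\langle\phi_i^*,F_i\rangle$. Hence (20) gives $\|g\|_\infty=O(1+\|\Delta\|)$. By (16) and Lemma 2(c),
$$\|\Delta\|\le\|\Delta_*\|+o(1)(1+\|g-g^*\|_\infty)=o(1)(1+\|\Delta\|).$$
Thus $\|\Delta\|=o(1)$. The clipping is inactive, $g$ solves (7), and $\|K\|=o(1)$.

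**Step 5: The coordinates.** We now have $\kappa_i=O(\beta)$, $\|F_i\|_F=O(\beta)$ and $\|K-K_i\|_F=o(1)$. Hence $\|\Delta_i\|=o(1)$ and $\|B_i-I\|=o(1)$. By (15), $\|E_i\|_F=o(\beta)$. Pair (19) with $\phi_i^*$, and use (13) and Lemma 5:
$$2\beta g_i=\kappa_i+\langle W_i,\phi_i\rangle+o(\beta)=\kappa_i+\beta p_i+o(\beta).$$
Substituting (21) proves (14). ∎

### 3.3. Probability of Support Recovery

We can now state the main result.

**Theorem 1.** *Assume (A1–A3), choose the regularization by (4), and let $\rho=2\sqrt{\alpha u^2+\nu}$. Each of the programs (2) and (3) succeeds with probability tending to one if*
$$\rho<u<p_*-\rho\sqrt\theta. \tag{22}$$
*Each fails with probability tending to one if $u<\rho$ or $u>p_*-\rho\sqrt\theta$.*

*Proof.* Take $g$, $K$ and $K_i$ from Lemma 6. The hypotheses of Lemma 1 hold with probability tending to one. Apply Lemma 4 with $J=K$ and $J_i=K_i$. Since $\langle K,\phi_j\rangle=\operatorname{tr}K/M+\langle K,\psi_j\rangle$, we obtain
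$$\beta^{-1}\max_{j\notin S}\langle K,\phi_j\rangle=\rho-u+o(1),\qquad 2\min_ig_i=p_*-u-\rho\sqrt\theta+o(1).$$
Lemma 1 completes the proof. ∎

Under (A1–A3), the theorem has three consequences.

**Regularization.** Program (3) fails for every fixed $\tau<1/2$, including the equality-constrained case $\tau=0$, however large $L$ is. When $\alpha=\nu=0$, its window of success is
$$\tfrac12<\lambda/\lambda_{\max}<\tfrac12(1+p_*).$$
The value $1/2$ has a simple origin. In $\langle K,\phi_i\rangle$, an active column gains $\beta p_i$ from its own signal and loses $\beta g_i$ through each of the two inverse factors in (6). The $g_i$ have mean close to $1-\tau$, so the average net gain over an inactive column is $\beta(2\tau-1)$.

**Number of sources.** If $\nu=0$ and $\alpha<1/4$, then (22) holds for all sufficiently small $u>0$. If $\alpha>1/4$, every fixed $\tau\ne1/2$ fails. The sparsity threshold is therefore $M^2/(4\log N)$, whatever the value of $p_*$.

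**Number of snapshots.** If $\alpha=0$, the window (22) is nonempty exactly when $2\sqrt\nu(1+\sqrt\theta)<p_*$. Equivalently, $L$ must exceed
$$L_*=\frac4{p_*^2}\Big(\frac DM\Big)^2\big(\sqrt{\log N}+\sqrt{\log D}\big)^2 \tag{23}$$
by a fixed factor greater than one.

## 4. A LOWER BOUND FOR ALL ESTIMATORS

For equal powers, no method improves on (23).

**Theorem 2.** *Assume (A1–A3) with equal powers, and let $S$ be uniform among the sets of size $D$. If $2\sqrt\nu(1+\sqrt\theta)>1$, then every estimator recovers $S$ with probability tending to zero, even if it knows $A$, $D$ and the common power.*

*Proof.* Maximum likelihood maximizes the probability of exact recovery. It therefore suffices to find, with probability tending to one, a swap of one index that strictly increases the likelihood.

Condition on $S$. Put $C_i=C-\beta\phi_i$, so that $\|C_i-I\|=o(1)$, and define
$$J=C^{-1}\Xi C^{-1},\qquad J_i=C_i^{-1}(R_i-C_i)C_i^{-1},\qquad J_i'=C_i^{-1}(R-C_i)C_i^{-1}.$$
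For a unit vector $a$, write $s=a^TC_i^{-1}a=1+o(1)$. By the Sherman–Morrison formula, adding the column $a$ to the support $S\setminus\{i\}$ changes the log-likelihood by $L/2$ times
$$\frac{\beta(s+a^TJ_i'a)}{1+\beta s}-\log(1+\beta s)=(1+o(1))\,\beta\,a^TJ_i'a-\tfrac12\beta^2+o(\beta^2). \tag{24}$$

Lemma 2 gives $\|J\|=o(1)$, $\|J-\Xi\|_F=o(\omega)$ and $\operatorname{tr}J=o(1)$. The matrix $C_i^{-1}-C^{-1}$ has rank one and norm $O(\beta)$. Together with Lemma 5, this shows that $J$, $J_i$ and $J_i'$ differ by matrices of bounded rank and norm $o(1)$. Their traces are therefore all $o(1)$.

Lemma 4 now applies with $u=0$, so that $K_*=\Xi$ and $\rho=2\sqrt\nu$. By (12), and Lemma 5 with $B_i=C_i^{-1}$,
$$\min_{i\in S}a_i^TJ_i'a_i=\beta(1-\rho\sqrt\theta+o(1)).$$
Fix a minimizing $i$. The matrix $J_i'$ depends only on the active columns and the sources, so (11) gives $j\notin S$ with $a_j^TJ_i'a_j=\beta(\rho+o(1))$. Since $\rho>1-\rho\sqrt\theta$, (24) shows that replacing $i$ by $j$ increases the likelihood. ∎

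If $M^{3/2}\le D=o(M^2/\log N)$, then $L_*/M\to\infty$, so both theorems apply near $L_*$. For equal powers in this range, a suitably tuned $\ell_{2,1}$ program succeeds with $(1+\epsilon)L_*$ snapshots, while every estimator fails with $(1-\epsilon)L_*$.

## 5. CONCLUSION AND FUTURE WORK

Under (A1–A3), the $\ell_{2,1}$ program and the correlation-aware LASSO have the same phase diagram, with their weights related by $h/P=2\lambda/\sqrt P-1$. Both recover a typical support of size up to $(1/4-\epsilon)M^2/\log N$ without thresholding. For equal powers and $M^{3/2}\le D=o(M^2/\log N)$, both use asymptotically the fewest snapshots possible. In this regime, the $\ell_{2,1}$ penalty needs only a sufficiently large weight to exploit the absence of source correlation.

The analysis does not cover the boundary cases of (22), bounded $L/M$, or bounded $D/M$. In particular, it makes no prediction for the experiment of [1], where $M=20$ and $D=22$. For bounded $D/M$ the matrix $R$ is no longer close to the identity, and it remains to determine whether the two programs then have different thresholds.
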